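\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\cH{{\mathcal H}}
\def\cV{{\mathcal V}}
\def\hJ{\hat{J}}
\DeclareMathOperator{\osc}{osc}
\newcommand{\av}[1]{\langle #1\rangle}

\title{\bf A sharp uniqueness threshold for the optimal design of Vlasov-Poisson equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The design of Maxwellian equilibria of the Vlasov-Poisson system by an external potential is studied for an ensemble cost with valley function $V$, temperature $T$ and $H^1$ Tikhonov weight $\alpha$. Existence of optimal controls and an optimality system are established on every bounded domain of every dimension, without pointwise bounds on the controls. The optimal control is shown to be unique, and the optimality system to be sufficient, whenever $\alpha T\ge\frac4{27}(\sup V-\inf V)$. In dimension at least two, for every domain and every $V$, this inequality is equivalent to convexity of the reduced cost. Examples with several global minimizers show that the constant $4/27$ cannot be lowered.
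\end{abstract}

\section{Introduction}\label{sec:intro}

A plasma in a static electric field has a thermal equilibrium whose shape depends on the field. For confinement, one wants to choose the field so that this equilibrium sits in a prescribed region. Borz\`i, Infante and Mascali \cite{BIM} cast this task as the minimization of
\[
\int_\Omega V\rho\,dx+\frac\alpha2\|u\|_{H^1(\Omega)}^2 ,
\]
where $u$ is the external potential, $\rho$ is the equilibrium density given by the normalized Poisson-Boltzmann equation in $\Omega\subset\R^n$, and $V$ is a bounded valley function.

The existence theorem of \cite{BIM} admits all controls in $H^1_0(\Omega)$ only for $n=1$. For $n=2,3$ it requires either bounds $M_1\le u\le M_2$ or an $H^2$ cost. The optimality system of that paper is stated, at temperature $T=1$, for domains of measure at least $1$ and with Poincar\'e constant less than $4$. More recently, Borz\`i, Infante, Mascali and Scida \cite{BIMS} solved the state equation on $C^{1,1}$ domains with $n\le3$ when $e^{-u/T}\in L^2(\Omega)$. They also added further design criteria for box-constrained controls, and gave a formal derivation of an optimality system with a nonlocal adjoint equation. Neither work settles whether the optimal control is unique, or whether a solution of the optimality system is optimal.

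Our aim is to remove the restrictions in the theorems of \cite{BIM} and to answer these two questions. Write $\osc V=\sup V-\inf V$. The contributions are the following.
\begin{itemize}
\item[1)] On every bounded domain of every dimension, optimal controls exist in all of $H^1_0(\Omega)$. They solve an optimality system and automatically satisfy $|u|\le\osc V/\alpha$ (Theorems \ref{th:exist} and \ref{th:opt}).
\item[2)] If
\begin{equation}\label{eq:threshold}
\alpha\,T\ \ge\ \frac4{27}\,\osc V ,
\end{equation}
then the optimality system has exactly one solution, and this solution is the unique optimal control (Theorem \ref{th:unique}).
\item[3)] For $n\ge2$, for every domain and every $V$, condition \eqref{eq:threshold} is equivalent to convexity of the reduced cost. It is also equivalent to uniqueness of the minimizer for every choice of the centre of the Tikhonov term (Theorem \ref{th:sharp}).
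\item[4)] The constant $4/27$ is the best possible one in 2) even for the functional of \cite{BIM}, whose Tikhonov term is centred at zero (Theorem \ref{th:examples}).
\end{itemize}
The central step is a sharp bound on the second derivative of the density with respect to the control. The bound depends neither on the domain nor on the control. It combines a maximum principle for the nonlocal adjoint equation with Picone's classical inequality; for the latter see \cite{AH}.

Related questions have been studied for semilinear elliptic problems with tracking costs. Ahmad Ali, Deckelnick and Hinze \cite{ADH} prove that a stationary point is a global minimizer if a norm of its adjoint state is below an explicit bound. Pighin \cite{Pi} and Christof and Hafemeyer \cite{CH} prove non-uniqueness for suitable targets. The argument of \cite{CH} uses the convexity of weakly closed Chebyshev sets \cite{Kl}, and the last step in the proof of Theorem \ref{th:sharp} is a version of that idea. Our examples use perforated domains in the spirit of Cioranescu and Murat \cite{CM}; such domains were used in \cite{BFNT} to show that P\'olya's inequality for the torsional rigidity is sharp.

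In Section \ref{sec:model}, we solve the state equation for all potentials in $H^1_0(\Omega)$. Section \ref{sec:control} contains the second-derivative bound, the differentiability of the control-to-state map, and the existence theorem. In Section \ref{sec:opt}, we derive the optimality system and prove uniqueness. Sections \ref{sec:sharp} and \ref{sec:examples} are devoted to sharpness.

\section{Equilibrium solutions for external potentials of finite energy}\label{sec:model}

Let $\Omega\subset\R^n$, $n\ge1$, be a bounded domain, and let $T>0$. The Maxwellian $(2\pi T)^{-n/2}\rho(x)e^{-|v|^2/(2T)}$ is a steady state of unit mass of the Vlasov-Poisson system, with external potential $u$ and self-consistent potential $U$, when
\begin{equation}\label{eq:state}
-\Delta U=\rho=\Phi(U+u)\ \text{ in }\Omega,\quad U=0\ \text{ on }\partial\Omega,\qquad
\Phi(w):=\frac{e^{-w/T}}{\int_\Omega e^{-w/T}dx};
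\end{equation}
see \cite{BIM}.

We use the following notation. Integrals are over $\Omega$, suprema and infima of functions are essential ones, and $\|\cdot\|_s$ is the $L^s$ norm. We set
\[
H=H^1_0(\Omega),\quad X=H\cap L^\infty(\Omega),\quad (v,w)=\int\nabla v\cdot\nabla w,\quad \|v\|^2=(v,v),
\]
so that $\|v\|_{H^1}^2=\|v\|^2+\|v\|_2^2$. The space $X$ has the norm $\|v\|+\|v\|_\infty$ and is dense in $H$. The inverse $G$ of the Dirichlet operator $-\Delta$ preserves positivity, and it is bounded from $L^s$ to $X$ if $s\ge2$ and $s>n/2$; see \cite[Chapter 8]{GT}.

Given $u\in H$, we call $U\in H$ a solution of \eqref{eq:state} if $e^{-(U+u)/T}\in L^1$ and
\begin{equation}\label{eq:weak}
(U,v)=\int\rho\,v\qquad\text{for all }v\in X .
\end{equation}
Testing with $\min(|v|,k)$ and letting $k\to\infty$ gives $\int\rho|v|\le\|U\|\,\|v\|$ for $v\in H$. Hence \eqref{eq:weak} holds for all $v\in H$, and the choice $v=U^-$ gives $U\ge0$.

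For $n\ge3$ the function $e^{-u/T}$ need not be integrable. The variational method of \cite{GL,DD} applies nevertheless, once it is written for the total potential $w=U+u$.

\begin{theorem}\label{th:state}
For every $u\in H$, problem \eqref{eq:state} has exactly one solution $U=S(u)$, with density $\rho_u$. Moreover,
\begin{equation}\label{eq:lip}
\|S(u_1)-S(u_2)\|\le\|u_1-u_2\|,\qquad
\|\rho_{u_1}-\rho_{u_2}\|_1\le\frac{\|u_1-u_2\|}{2\sqrt T}.
\end{equation}
If $u\in X$, then $S(u)\in X$, and $\|\rho_u\|_\infty$ is bounded in terms of $\Omega$, $T$ and $\|u\|_\infty$.
\end{theorem}

\begin{proof}
Let $Z(w)=\int e^{-w/T}$. Jensen's inequality gives
\begin{equation}\label{eq:jensen}
T\log Z(w)\ge T\log|\Omega|-\frac1{|\Omega|}\int w .
\end{equation}
Therefore the functional $\frac12\|w-u\|^2+T\log Z(w)$ is coercive on $H$. It is finite at $w=0$, and it is weakly lower semicontinuous by Rellich's theorem and Fatou's lemma. Thus it has a minimizer $w$. Differentiation in directions $v\in X$ shows that $U=w-u$ satisfies \eqref{eq:weak}.

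Let $U_i$ be solutions for $u_i$, $i=1,2$, let $w_i=U_i+u_i$, and let $\delta$ denote differences. By \eqref{eq:weak} and Pinsker's inequality,
\[
-(\delta U,\delta w)=T\int(\rho_1-\rho_2)(\log\rho_1-\log\rho_2)\ge T\|\delta\rho\|_1^2 .
\]
Since
\[
\|\delta u\|^2=\|\delta w\|^2+\|\delta U\|^2-2(\delta U,\delta w)=\|\delta w+\delta U\|^2-4(\delta U,\delta w),
\]
we obtain \eqref{eq:lip} and uniqueness.

Finally, let $u\in X$. As in \cite{BIMS}, we have $\int U=\int\rho\,G1\le\|G1\|_\infty$, so \eqref{eq:jensen} bounds $Z(w)$ from below. The last claim follows from $\rho\le e^{\|u\|_\infty/T}/Z(w)$ and $U=G\rho$.
\end{proof}

\begin{lemma}\label{le:weak}
If $u_k\rightharpoonup u$ in $H$, then $\rho_{u_k}\to\rho_u$ in $L^1$.
\end{lemma}

\begin{proof}
Write $\rho_k=\rho_{u_k}$. By \eqref{eq:lip}, $U_k=S(u_k)$ and $w_k=U_k+u_k$ are bounded in $H$. We have
\[
-T\log|\Omega|\le T\int\rho_k\log\rho_k=-(U_k,w_k)-T\log Z(w_k).
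\]
Together with \eqref{eq:jensen}, this shows that $\log Z(w_k)$ and $\int\rho_k\log\rho_k$ are bounded. In particular, the $\rho_k$ are uniformly integrable. Any subsequence has a further subsequence along which $U_k\rightharpoonup U$, $w_k\to U+u$ a.e., and $Z(w_k)\to Z\in(0,\infty)$. By Vitali's theorem, $\rho_k\to e^{-(U+u)/T}/Z$ in $L^1$. The limit has mass one, so it equals $\Phi(U+u)$. Passing to the limit in \eqref{eq:weak} gives $U=S(u)$.
\end{proof}

\section{Optimal control of equilibria without pointwise bounds}\label{sec:control}

Let $\cH\subset H$ be a Hilbert space with $\|v\|_{H^1}\le\|v\|_\cH$, and let $D\subset\cH$ be nonempty, closed and convex. For $V\in L^\infty(\Omega)$, $\alpha>0$ and $u_d\in\cH$, we consider
\begin{equation}\label{eq:problem}
\min_{u\in D}\hJ(u),\qquad \hJ(u):=j(u)+\frac\alpha2\|u-u_d\|_\cH^2,\qquad j(u):=\int V\rho_u .
\end{equation}
The three settings of \cite{BIM} are special cases with $u_d=0$. By the \emph{unconstrained case} we mean $D=\cH=H$ with the norm $\|\cdot\|_{H^1}$. Throughout, we put
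\[
L:=\frac{4\,\osc V}{27\,T},
\]
so that \eqref{eq:threshold} reads $\alpha\ge L$.

For a probability density $\rho$, write $\av v=\int\rho v$ and $C_\rho(v,w)=\av{vw}-\av v\av w$. The linearized state equation and the adjoint equation are both instances of the linear problem in the next lemma.

\begin{lemma}\label{le:linear}
Let $\rho\in L^1$ be a probability density and $W\in L^\infty$. There is exactly one $p=P_\rho W\in X$ such that
\begin{equation}\label{eq:linear}
T\,(p,v)=C_\rho(W-p,v)\qquad\text{for all }v\in X.
\end{equation}
The number $c=\av{W-p}$ and the values of $q=p+c$ lie in $[\inf W,\sup W]$, and
\begin{equation}\label{eq:q}
T\,(q,v)=\int\rho\,(W-q)\,v\qquad\text{for all }v\in X+\R .
\end{equation}
Furthermore,
\begin{equation}\label{eq:stab}
T\,\|P_{\rho_1}W-P_{\rho_2}W\|^2\le6\,(\osc W)^2\,\|\rho_1-\rho_2\|_1 .
\end{equation}
\end{lemma}

\begin{proof}
Uniqueness follows from $C_\rho(v,v)\ge0$, and \eqref{eq:q} restates \eqref{eq:linear}, because $\av{W-q}=0$.

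Suppose first that $\rho$ is bounded. The Lax-Milgram lemma gives a solution $p\in H$, and \eqref{eq:q} holds for $v\in H+\R$. Take $v=(q-\sup W)^+$, which differs from the constant $(c-\sup W)^+$ by an element of $H$. Then $T\|v\|^2\le-\int\rho v^2$. Hence $v$ is equal to that constant, and the constant is zero. The lower bounds are proved in the same way. In particular, $|p|\le\osc W$ and $|W-q|\le\osc W$.

For two bounded densities, the difference $d=p_1-p_2$ satisfies
\begin{align*}
T\|d\|^2+C_{\rho_1}(d,d)&=(C_{\rho_1}-C_{\rho_2})(W-q_2,d)\\
&\le3\|\rho_1-\rho_2\|_1\|W-q_2\|_\infty\|d\|_\infty ,
\end{align*}
which gives \eqref{eq:stab}. A general $\rho$ is an $L^1$ limit of bounded densities. The corresponding solutions are uniformly bounded and converge in $H$ by \eqref{eq:stab}, so all assertions pass to the limit.
\end{proof}

For a probability density $\rho$ and $h\in X$, we now define
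\begin{equation}\label{eq:defs}
p=P_\rho V,\quad q=p+\av{V-p},\qquad \psi=P_\rho h,\quad \varphi=h-\psi-\av{h-\psi},
\end{equation}
and
\[
Q_\rho(V;h):=\frac1{T^2}\int\rho\,(V-q)\,\varphi^2 .
\]
This expression will turn out to be the second derivative of $j$. It is linear in $V$ and vanishes for constant $V$. Equation \eqref{eq:q} with $W=h$ reads
\begin{equation}\label{eq:psi}
T\,(\psi,v)=\int\rho\,\varphi\,v\qquad\text{for all }v\in X+\R .
\end{equation}

\begin{lemma}\label{le:key}
For every probability density $\rho$ and every $h\in X$, we have $|Q_\rho(V;h)|\le L\,\|h\|^2$.
\end{lemma}

\begin{proof}
It suffices to prove $T\,Q_\rho(V;h)\le\frac4{27}\|h\|^2$ when $\varepsilon\le V\le1$ for some $\varepsilon>0$. Indeed, one then applies this to the increasing and the decreasing affine function of $V$ with infimum $\varepsilon$ and supremum $1$, and lets $\varepsilon\to0$.

By Lemma \ref{le:linear}, $q$ and its boundary constant lie in $[\varepsilon,1]$. Hence $v=\varphi^2/q$ belongs to $X+\R$, and \eqref{eq:q} yields Picone's inequality
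\begin{equation}\label{eq:picone}
\frac1T\int\rho\,\frac{V-q}{q}\,\varphi^2
=\int\Big(|\nabla\varphi|^2-\Big|\nabla\varphi-\frac\varphi q\nabla q\Big|^2\Big)\le\|\varphi\|^2 .
\end{equation}
Next, we have the pointwise inequality
\begin{equation}\label{eq:pointwise}
(V-q)\Big(1-\frac1{9q}\Big)\le\frac49\qquad\text{for }0\le V\le1,\ 0<q\le1 .
\end{equation}
To see this, note that the left-hand side is affine in $V$, equals $\frac19-q$ for $V=0$, and equals $\frac49-\frac{(3q-1)^2}{9q}$ for $V=1$.

Multiply \eqref{eq:pointwise} by $\rho\varphi^2/T$ and integrate. Using \eqref{eq:picone}, and \eqref{eq:psi} with $v=\varphi$, we obtain
\[
T\,Q_\rho(V;h)\le\frac19\|\varphi\|^2+\frac49(\psi,\varphi)
=\frac4{27}\|\varphi+\psi\|^2-\frac1{27}\|\varphi-2\psi\|^2 .
\]
Since $\nabla(\varphi+\psi)=\nabla h$, the lemma is proved.
\end{proof}

\begin{theorem}\label{th:diff}
The map $u\mapsto\rho_u$ is Fr\'echet differentiable from $H$ to $L^1$, and its derivative is Lipschitz continuous with constant $8/(27T)$. The map $S$ is Fr\'echet differentiable from $H$ to $L^2$. With $p_u:=P_{\rho_u}V$, we have
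\begin{equation}\label{eq:grad}
j'(u)h=-(p_u,h),\qquad \|p_u-p_v\|\le L\,\|u-v\|\qquad(u,v,h\in H).
\end{equation}
The restriction of $j$ to $X$ is smooth, and $j''(u)[h,h]=Q_{\rho_u}(V;h)$ for $u,h\in X$.
\end{theorem}

\begin{proof}
We first work in $X$. The map $(U,u)\mapsto U-G\Phi(U+u)$ is smooth from $X\times X$ to $X$. Its derivative in $U$ is
\begin{equation}\label{eq:A}
Az=z+T^{-1}G\big(\rho\,(z-\av z)\big),\qquad\rho=\Phi(U+u).
\end{equation}
The equation $Az=h$ is equivalent to $h-z=P_\rho h$, so $A$ is an isomorphism of $X$ by Lemma \ref{le:linear}. By the implicit function theorem, $S:X\to X$ and $u\mapsto\rho_u\in L^\infty$ are smooth.

Let dots denote derivatives along $u+th$ at $t=0$, and use \eqref{eq:defs} with $\rho=\rho_u$. Then $A(\dot U+h)=h$, so that $\dot U=-\psi$ and $\dot\rho=-\rho\varphi/T$. By \eqref{eq:q} and \eqref{eq:psi},
\[
j'(u)h=-\frac1T\int\rho(V-q)\varphi-\frac1T\int\rho\varphi q=-(p,\varphi)-(\psi,p)=-(p,h).
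\]
A second differentiation gives
\[
\ddot\rho=T^{-2}\rho\varphi^2-T^{-1}\rho\,(\ddot U+\text{const}),\qquad-\Delta\ddot U=\ddot\rho,\qquad\int\ddot\rho=0 .
\]
Consequently,
\[
j''(u)[h,h]=\int(V-q)\ddot\rho+\int p\,\ddot\rho=Q_\rho(V;h)-(p,\ddot U)+(\ddot U,p)=Q_\rho(V;h).
\]
Lemma \ref{le:key} and polarization give $|j''(u)[h,k]|\le L\|h\|\|k\|$. Integration along segments proves \eqref{eq:grad} in $X$. Taking the supremum over all $V$ with $|V|\le1$, we find, for $u,v,h\in X$,
\[
\|(\rho'_u-\rho'_v)h\|_1\le\frac8{27T}\|u-v\|\|h\|,\qquad
\|\rho_{u+h}-\rho_u-\rho'_uh\|_1\le\frac4{27T}\|h\|^2 .
\]

We now pass to $H$. By \eqref{eq:lip}, each $\rho'_u$ extends to a bounded operator from $H$ to $L^1$. By the first inequality above, $u\mapsto\rho'_u$ extends continuously to $H$. Both inequalities then hold in $H$ by density. The same is true of \eqref{eq:grad}, since $u\mapsto p_u$ is continuous by \eqref{eq:lip} and \eqref{eq:stab}.

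By duality, $G$ is bounded on $L^1$, and $S(u)=G\rho_u$. Thus the remainder $S(u+h)-S(u)-G\rho'_uh$ is $O(\|h\|^2)$ in $L^1$. By \eqref{eq:lip}, applied also to difference quotients, it is $O(\|h\|)$ in $H$, hence in $L^s$ for some $s>2$. By interpolation it is $o(\|h\|)$ in $L^2$.
\end{proof}

\begin{theorem}\label{th:exist}
Problem \eqref{eq:problem} has a solution. In particular, in every dimension and on every bounded domain, an optimal control exists in the unconstrained case.
\end{theorem}

\begin{proof}
Since $\inf V\le j\le\sup V$, a minimizing sequence is bounded in $\cH$. A subsequence converges weakly in $\cH$, hence in $H$, to some $u\in D$. By Lemma \ref{le:weak} and the weak lower semicontinuity of the norm, $u$ is a minimizer.
\end{proof}

The same proof applies if $\int V\rho$ is replaced by any functional of $\rho$ that is bounded below and lower semicontinuous in $L^1$. This includes the Kullback-Leibler and quadratic tracking criteria of \cite{BIM,BIMS}.

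\section{Optimality conditions and uniqueness}\label{sec:opt}

The derivative of $\Phi$ is the nonlocal operator $z\mapsto-\rho(z-\av z)/T$. In \cite{BIM} it is taken to be multiplication by $-\Phi+\Phi^2$, which cannot be correct, because $\Phi$ is unchanged when a constant is added to its argument. For this reason the adjoint equation below differs from that of \cite{BIM}. It agrees with the one derived formally in \cite{BIMS}.

\begin{theorem}\label{th:opt}
Let $u\in D$ be a local minimizer of \eqref{eq:problem}. Then there are $U\in H$ and $p\in X$ such that
\begin{equation}\label{eq:system}
\begin{aligned}
-\Delta U&=\rho=\Phi(U+u),\\
-T\Delta p&=\rho\,\big(V-p-\av{V-p}\big),\\
\alpha\,(u-u_d,v-u)_\cH&\ge(p,v-u)\qquad\text{for all }v\in D,
\end{aligned}
\end{equation}
where the equations are tested with functions in $X$. In the unconstrained case, every solution of \eqref{eq:system} satisfies
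\begin{equation}\label{eq:bound}
\|u-u_d\|_\infty\le\frac{\osc V}{\alpha}.
\end{equation}
If in addition $u_d=0$ and $\partial\Omega$ is of class $C^{1,1}$, then $U,p,u\in W^{2,s}(\Omega)$ for all $s<\infty$.
\end{theorem}

\begin{proof}
By Lemma \ref{le:linear} and Theorem \ref{th:diff}, system \eqref{eq:system} is equivalent to the condition $\hJ'(u)(v-u)\ge0$ for all $v\in D$. This condition holds at a local minimizer.

In the unconstrained case, the last line of \eqref{eq:system} becomes
\[
\alpha(-\Delta+1)(u-u_d)=-\Delta p .
\]
Hence $y=p-\alpha(u-u_d)\in H$ solves $-\Delta y+y=p$. By Lemma \ref{le:linear}, $p$ takes its values in the interval $[\inf V-c,\sup V-c]$, which contains $0$. By the weak maximum principle, so does $y$. This gives $|p-y|\le\osc V$, which is \eqref{eq:bound}.

If $u_d=0$, then $\rho$ is bounded by Theorem \ref{th:state}. Thus $\Delta U$, $\Delta p$ and $\Delta u$ are bounded, and the $W^{2,s}$ theory of the Dirichlet problem \cite[Theorem 9.15]{GT} applies.
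\end{proof}

In particular, the bounds $M_1\le u\le M_2$ of \cite{BIM,BIMS} do not change the set of optimal controls once $\min(-M_1,M_2)\ge\osc V/\alpha$. We come to the uniqueness theorem.

\begin{theorem}\label{th:unique}
Let $\alpha T\ge\frac4{27}\osc V$. Then $\hJ$ is strictly convex on $\cH$. System \eqref{eq:system} has exactly one solution, and its control $u^*$ is the unique solution of \eqref{eq:problem}.

Let $r(u)\in\cH$ be defined by $(r(u),v)_\cH=(p_u,v)$ for $v\in\cH$, and let $\Pi_D$ be the projection of $\cH$ onto $D$. If $\alpha>L$, then for every $u_0\in\cH$ the iterates $u_{k+1}=\Pi_D\big(u_d+r(u_k)/\alpha\big)$ converge, and
\[
\|u_k-u^*\|_\cH\le(L/\alpha)^k\,\|u_0-u^*\|_\cH .
\]
\end{theorem}

\begin{proof}
For $u\ne v$, \eqref{eq:grad} gives
\[
\big(\hJ'(u)-\hJ'(v)\big)(u-v)\ge\alpha\|u-v\|_{H^1}^2-L\|u-v\|^2\ge\alpha\|u-v\|_2^2>0 .
\]
So $\hJ$ is strictly convex, and \eqref{eq:system} characterizes its unique minimizer, which exists by Theorem \ref{th:exist}. The last line of \eqref{eq:system} says that $u^*$ is a fixed point of the iteration. The projection is nonexpansive, and $\|r(u)-r(v)\|_\cH\le\|p_u-p_v\|\le L\|u-v\|_\cH$. The error bound follows.
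\end{proof}

\section{Sharpness of the threshold on every domain}\label{sec:sharp}

From now on we consider the unconstrained case. We first show that for $n\ge2$ the constant in Lemma \ref{le:key} is optimal for each domain and each valley function. The nearly extremal densities put a small charge on a set of small capacity where $V$ is largest, and the remaining charge where $V$ is smallest.

\begin{lemma}\label{le:sharp}
Let $n\ge2$ and $V\in L^\infty$. Then
\[
\sup\frac{j''(u)[h,h]}{\|h\|_{H^1}^2}=L,\qquad\inf\frac{j''(u)[h,h]}{\|h\|_{H^1}^2}=-L,
\]
where $u$ ranges over $X$ and $h$ over $X\setminus\{0\}$.
\end{lemma}

\begin{proof}
The case of constant $V$ is trivial. By Lemma \ref{le:key} and linearity in $V$, it suffices to show that the supremum is at least $4/(27T)$ when $\inf V=0$ and $\sup V=1$. Lemma \ref{le:key} also shows that the supremum depends continuously on $V\in L^\infty$. We may therefore assume that $V=1$ on a set $E_1$ and $V=0$ on a set $E_0$, both of positive measure.

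\emph{Step 1: an approximate capacitary potential.}
Let $B_r\subset\Omega$ be a small ball centred at a density point of $E_1$. For $t>0$, let $e$ minimize $\|e\|^2+t\int_{E_1\cap B_r}(1-e)^2$ over $H$, and let $k(t)>0$ be the minimum. Then $0\le e\le1$ and
\[
-\Delta e=\nu:=t\,1_{E_1\cap B_r}(1-e),\qquad k(t)=\int\nu e+\int\nu(1-e)=\int\nu .
\]
The function $k(t)$ is nondecreasing. It is bounded by the capacity of $B_r$ in $\Omega$, which tends to zero with $r$ because $n\ge2$. Using $e$ as a competitor for the parameter $t/2$ gives
\[
\frac12\int\nu(1-e)\le k(t)-k(t/2)\to0\qquad(t\to\infty).
\]
We choose $t=t(r)$ such that $\int\nu(1-e)\le rk$, where $k=k(t)$. As $r\to0$, we then have $k\to0$ and
\begin{equation}\label{eq:e}
\int\nu(1-e)^2=o(k),\qquad\|e\|^2=k+o(k),\qquad\|e\|_2^2=o(k).
\end{equation}
For the last relation, note that $\|e\|_2^2=\int\nu\,Ge\le k\|Ge\|_\infty$, and that $e\to0$ in $L^s$ for all $s<\infty$.

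\emph{Step 2: the value of $Q_\rho$.}
Put
\[
\rho=\frac T2\,\nu+\Big(1-\frac{Tk}2\Big)\frac{1_{E_0}}{|E_0|},\qquad h=\frac32\,e,
\]
and $N(v)^2=\|v\|^2+T^{-1}C_\rho(v,v)$. On the set where $\rho>0$, the function $V$ takes only the values $0$ and $1$, and $\av V=Tk/2$. By \eqref{eq:e},
\begin{equation}\label{eq:eV}
e=V+o(\sqrt k)\quad\text{in }L^2(\rho\,dx).
\end{equation}
For $v\in X$ we have $\int\nu v=(e,v)$. Hence $|\av v|\le C\|v\|$ with $C$ independent of $r$, and
\[
T^{-1}C_\rho(V,v)=\tfrac12(e,v)-\tfrac k2\av v=\tfrac12(e,v)+o(\sqrt k)N(v).
\]
By \eqref{eq:eV}, $T^{-1}C_\rho(e,v)$ has the same expansion. Therefore $e/3$ satisfies \eqref{eq:linear} with $W=V$, and $e/2$ satisfies \eqref{eq:linear} with $W=h$, up to errors $o(\sqrt k)N(v)$. Subtracting the exact equations and testing with the differences, we get
\[
N(p-e/3)=o(\sqrt k),\qquad N(\psi-e/2)=o(\sqrt k).
\]
Both $\av V$ and $\av e$ are $o(\sqrt k)$. Thus $V-q=\frac23V+o(\sqrt k)$ and $\varphi=V+o(\sqrt k)$ in $L^2(\rho\,dx)$. Since $|V-q|\le1$, it follows that
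\[
T^2Q_\rho(V;h)=\int\rho\,(V-q)V+o(k)=\frac{Tk}3+o(k).
\]
By \eqref{eq:e}, $\|h\|_{H^1}^2=\frac94k+o(k)$. Hence $Q_\rho(V;h)/\|h\|_{H^1}^2\to4/(27T)$.

\emph{Step 3: approximation by equilibria.}
Fix $r$, and take $0\le\chi_i\in C_c^\infty(\Omega)$ with $\chi_i\to\rho$ in $L^1$. Let $w_i=-T\log(1+i\chi_i)$ and $u_i=w_i-G\Phi(w_i)\in X$. Then $\rho_{u_i}=\Phi(w_i)\to\rho$ in $L^1$. By \eqref{eq:stab} and the uniform bounds in Lemma \ref{le:linear}, $j''(u_i)[h,h]=Q_{\rho_{u_i}}(V;h)\to Q_\rho(V;h)$.
\end{proof}

\begin{theorem}\label{th:sharp}
Let $\Omega$ be any bounded domain of dimension $n\ge2$, and let $V\in L^\infty(\Omega)$. The best Lipschitz constant of $j'$ on $H$ is $L$. In the unconstrained case, the following are equivalent:
\begin{itemize}
\item[(i)] $\alpha T\ge\frac4{27}\osc V$;
\item[(ii)] $\hJ$ is convex;
\item[(iii)] for every $u_d\in H$, the functional $\hJ$ has exactly one global minimizer.
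\end{itemize}
\end{theorem}

\begin{proof}
The first claim and (ii)$\Rightarrow$(i) follow from \eqref{eq:grad} and Lemma \ref{le:sharp}. Theorem \ref{th:unique} gives (i)$\Rightarrow$(iii).

Assume (iii). Let $u(z)$ be the minimizer and $\mathcal M(z)$ the minimum for $u_d=z$. Fix $\bar u\in H$. The function $z\mapsto\mathcal M(z)-\frac\alpha2\|z-\bar u\|_{H^1}^2$ is an infimum of continuous affine functions. It tends to $-\infty$ at infinity, since $\mathcal M\le\sup V$. So it attains its maximum at some $z$. For $h\in H$, $t>0$ and $u_t=u(z+th)$, we get
\[
\alpha t\,(z-u_t,h)_{H^1}\le\mathcal M(z+th)-\mathcal M(z)\le\alpha t\,(z-\bar u,h)_{H^1}+\frac{\alpha t^2}2\|h\|_{H^1}^2 .
\]
Here the first inequality comes from using $u_t$ as a competitor for $\mathcal M(z)$. As $t\to0$, the $u_t$ are bounded, and by Lemma \ref{le:weak} their weak limit points are minimizers for $u_d=z$. By (iii), $u_t\rightharpoonup u(z)$. Hence $(\bar u-u(z),h)_{H^1}\le0$ for all $h$, that is, $\bar u=u(z)$.

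Thus $j+\frac\alpha2\|\cdot\|_{H^1}^2$ has an affine minorant that touches it at the arbitrary point $\bar u$. It is therefore convex, which is (ii).
\end{proof}

\section{Examples with several optimal controls}\label{sec:examples}

Theorem \ref{th:sharp} produces non-uniqueness by moving $u_d$. In this section we fix $u_d=0$, as in \cite{BIM}, and vary $V$ instead. The domain is assumed to be smooth.

Adding a constant to $V$ does not change the minimizers. So let $Y=L^\infty(\Omega)/\R$ with the norm $\osc$, and let $Y_0=\{f\in L^\infty:\int f=0\}$. For $f\in Y_0$, define $u_f\in X$ and $\Theta(f)\in Y$ by
\begin{equation}\label{eq:Theta}
\alpha(-\Delta+1)u_f=f,\qquad\Theta(f)=Gf+\frac{Tf}{\rho_{u_f}} .
\end{equation}
For $V=\Theta(f)$, the control $u_f$ solves \eqref{eq:system} with $p=Gf$, and $\rho\,(V-q)=Tf$. If $z\in X$ and $h=Az$, with $A$ from \eqref{eq:A}, then Theorem \ref{th:diff} gives
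\begin{equation}\label{eq:hess}
\hJ''(u_f)[h,h]=\frac1T\int f\,(z-\av z)^2+\alpha\|h\|_{H^1}^2 .
\end{equation}

The next lemma turns a stationary point that is not a minimizer into an example of non-uniqueness. It uses Schauder's invariance of domain theorem \cite{GD}: an injective map of the form identity plus a continuous compact map, defined on an open subset of a Banach space, has open image.

\begin{lemma}\label{le:path}
Let $f\in Y_0$ and $K>0$. Suppose that $\osc\Theta(sf)<K$ for all $s\in[0,1]$, and that \eqref{eq:hess} is negative for some $z\in X$. Then there is $V$ with $\osc V<K$ for which $\hJ$ has at least two global minimizers.
\end{lemma}

\begin{proof}
Suppose that the minimizer is unique for all $V$ in $\cV=\{V\in Y:\osc V<K\}$. Put $\Lambda(V)=\rho(V-q)/T$, with $\rho$ and $q$ evaluated at the minimizer. By Theorems \ref{th:state} and \ref{th:opt}, $\Lambda(V)\in Y_0$, the minimizer is $u_{\Lambda(V)}$, and $\Theta(\Lambda(V))=V$.

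We claim that $\Lambda$ is continuous. Let $V_k\to V$ in $\cV$, and $f_k=\Lambda(V_k)$. By \eqref{eq:bound} and Theorem \ref{th:state}, the $f_k$ are bounded in $L^\infty$. The maps $g\mapsto u_g$ and $g\mapsto Gg$ are compact from $Y_0$ to $X$, by $W^{2,s}$ regularity. So any subsequence has a further subsequence along which the controls $u_{f_k}$ and the adjoint states $Gf_k$ converge in $X$. The densities then converge in $L^\infty$. By the formula for $\Lambda$, $f_k$ converges in $L^\infty$ to some $g$. The limit control $u_g$ is a minimizer for $V$, whence $g=\Lambda(V)$.

Next, we claim that $\Lambda(\cV)$ is open in $Y_0$. Fix $V_0\in\cV$ and $f_0=\Lambda(V_0)$. The map $\Theta$ is smooth, and $\Theta'(f_0)$ is a compact perturbation of $g\mapsto Tg/\rho$. The latter is an isomorphism from $Y_0$ to $Y$, with inverse $W\mapsto\rho(W-\av W)/T$. Thus $\Theta'(f_0)$ is Fredholm of index zero, and $\Theta'(f_0)+F$ is invertible for some bounded operator $F$ of finite rank. Then $\Theta+F$ maps a bounded open neighbourhood $O$ of $f_0$ homeomorphically onto an open set. On the open set $\Lambda^{-1}(O)$, the map $(\Theta+F)\circ\Lambda=\mathrm{id}+F\Lambda$ is injective, and $F\Lambda$ is compact. Its image is open by Schauder's theorem. Hence $\Lambda(\cV)\cap O$ is open, and the claim follows.

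Finally, $sf\in\Lambda(\cV)$ holds if and only if $\Lambda(\Theta(sf))=sf$. The set of such $s\in[0,1]$ is therefore open and closed, and it contains $0$. So it contains $1$, and $u_f$ is a minimizer for $V=\Theta(f)$. This contradicts the negativity of \eqref{eq:hess}.
\end{proof}

\begin{theorem}\label{th:examples}
Consider the unconstrained case with $u_d=0$, and let $\alpha>0$.
\begin{itemize}
\item[(a)] For every smooth bounded domain and every $T>0$, there is $V\in L^\infty$ for which $\hJ$ has at least two global minimizers.
\item[(b)] Let $0<\kappa<4/27$, $n\ge3$ and $T>0$. There are a smooth bounded domain in $\R^n$ and $V\in L^\infty$ with $\alpha T\ge\kappa\osc V$ for which $\hJ$ has at least two global minimizers. For $n=2$ the same holds for a suitable $T>0$.
\end{itemize}
\end{theorem}

\begin{proof}[Proof of (a)]
Take $0\ne\zeta\in C_c^\infty(\R^n)$ with zero integral, and $0\ne\xi\in C_c^\infty(\{\Delta\zeta>0\})$. After multiplying $\zeta$ by a large constant, we have
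\[
\gamma:=\int_{\R^n}\big(|\nabla\xi|^2-T^{-1}\xi^2\Delta\zeta\big)<0 .
\]
For $x_0\in\Omega$ and small $\varepsilon$, set $u=\zeta((\cdot-x_0)/\varepsilon)$, $z=\xi((\cdot-x_0)/\varepsilon)$ and $f=\alpha(-\Delta+1)u\in Y_0$. By Theorem \ref{th:state}, $\rho_u$ is bounded uniformly in $\varepsilon$. Hence $\av z=O(\varepsilon^n)$ and $\|Az-z\|_{H^1}=O(\varepsilon^{n/2})$. Thus \eqref{eq:hess} equals $\alpha\varepsilon^{n-2}(\gamma+o(1))$, which is negative for small $\varepsilon$. Apply Lemma \ref{le:path} with $K$ large.
\end{proof}

\begin{proof}[Proof of (b)]
\emph{Step 1: constants.}
Let $m(t)>0$ be the solution of $m+\log m=t$, so that $m'=m/(1+m)$. For $\beta>0$, define $a_\beta$ by $m(a_\beta+\frac1{3\beta})=\frac12$. Put
\[
m_\beta(y)=m(a_\beta+y/\beta),\qquad K_\beta=\max_{0\le y\le1/3}\ y\Big(1+\frac1{m_\beta(y)}\Big).
\]
The function $m_\beta/(1+m_\beta)$ equals $\frac13$ at $y=\frac13$. Its derivative is $\beta^{-1}m_\beta/(1+m_\beta)^3\le4/(27\beta)$. For $\beta=4/27$ this function is therefore at least $y$ on $[0,\frac13]$, so $K_{4/27}=1$. By continuity, we can fix $\beta<4/27$ and $K>K_\beta$ with $\beta/K\ge\kappa$.

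\emph{Step 2: the domain.}
Let $\Gamma\ge0$ be a $\Z^n$-periodic Green function, that is, $-\Delta\Gamma=\sum_{k\in\Z^n}\delta_k-1$. Near a lattice point, $\Gamma$ is the fundamental solution plus a smooth function. For small $\mu>0$, the set $\mathcal O=\{\Gamma<1/\mu\}$ is thus the complement of small smooth star-shaped holes around the lattice points. Set
\[
\theta=1-\mu\Gamma,\qquad\Sigma=\{\Gamma>\mu^{-1/2}\},\qquad\chi=1-1_\Sigma .
\]
In $\mathcal O$ we have $0<\theta\le1$ and $-\Delta\theta=\mu$, and $\theta=0$ on $\partial\mathcal O$. All limits below refer to $\mu\to0$. Outside $\Sigma$, $\theta\to1$ uniformly. The measure $\epsilon_\mu$ of $\Sigma$ in one cell tends to zero.

Choose $R=R(\mu)$ with $\mu R^2\to\infty$ and $R^{-1}\sup_{\mathcal O}|\nabla\Gamma|\to0$, and then integers $i=i(\mu)$ with $i/R\to\infty$. Let $\mathcal C$ be a smooth convex domain between the cubes $[-i-\frac14,i+\frac14]^n$ and $[-i-\frac12,i+\frac12]^n$. Then $\omega=\mathcal O\cap\mathcal C$ is a smooth bounded domain. We take
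\[
\Omega=\ell\,\omega,\qquad\text{where}\qquad\ell^{\,2-n}/T=M:=\mu\,m(a_\beta)\,|\omega| .
\]
For $n\ge3$ this relation determines $\ell$, and we take $i$ so large that $\ell^2/\mu\to0$. For $n=2$ it determines $T$, and we take $\ell=\mu$.

We rescale to $\omega$. We measure $u,U,h,z$ in units of $T$, the functions $V,\Theta$ in units of $\alpha T/\beta$, and $f$ in units of $\alpha T/(\beta\ell^2)$, and we put $\sigma=\ell^2\rho/T$. From now on, $G$, norms and integrals refer to $\omega$. Equations \eqref{eq:state} and \eqref{eq:Theta} become
\[
-\Delta U=\sigma=\mu e^{a-U-u},\quad\int\sigma=M,\quad\beta(-\Delta+\ell^2)u_f=f,\quad\Theta(f)=Gf+\frac f\sigma,
\]
where $a$ is a normalizing constant. Up to a positive factor, \eqref{eq:hess} becomes
\begin{equation}\label{eq:hess2}
\int f\varphi^2+\beta\big(\|h\|^2+\ell^2\|h\|_2^2\big),
\end{equation}
with $\varphi=z-M^{-1}\int\sigma z$, $\psi=G(\sigma\varphi)$ and $h=z+\psi$. It suffices to find $f$ with $\osc\Theta(sf)<K$ for $0\le s\le1$, and $z$ for which \eqref{eq:hess2} is negative. Lemma \ref{le:path} then gives, in the original units, an example with $\osc V<\alpha TK/\beta\le\alpha T/\kappa$.

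\emph{Step 3: linear estimates.}
Consider $\theta$ and $\mu\,\Gamma*1_\Sigma+\epsilon_\mu\theta$, where the convolution is on the torus. Both functions are nonnegative on $\overline\omega$, and their images under $-\Delta$ are $\mu$ and $\mu1_\Sigma$. The second function is at most $C\mu+\epsilon_\mu$. By the maximum principle,
\begin{equation}\label{eq:G}
0\le\mu\,G1\le1,\qquad\|\mu\,G1_\Sigma\|_\infty\to0 .
\end{equation}
By symmetry and interpolation, $G$ has norm at most $1/\mu$ on $L^2$; equivalently, $\mu\|v\|_2^2\le\|v\|^2$ on $H^1_0(\omega)$.

Call a family of functions $g$ \emph{negligible} if it is uniformly bounded and tends to zero uniformly on $\omega\setminus\Sigma$. Then $\mu Gg\to0$ uniformly, by \eqref{eq:G}. Call a family of smooth functions $F$ \emph{slow} if $F$, $R\nabla F$ and $R^2\Delta F$ are uniformly bounded. For slow $F$, the choice of $R$ gives
\begin{equation}\label{eq:slow}
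-\Delta(F\theta)=\mu F+2\mu\nabla F\cdot\nabla\Gamma-\theta\Delta F=\mu\,(F+o(1))
\end{equation}
uniformly in $\omega$.

\emph{Step 4: the path.}
Let $\eta=\eta_0(\cdot/R)$, where $\eta_0\in C_c^\infty(\R^n)$, $0\le\eta_0\le1$, and $\eta_0=1$ on the unit ball $B_1$. Define
\[
f=-\frac\mu3\Big(\eta\chi-\frac1{|\omega|}\int\eta\chi\Big)=-\frac\mu3\big(\eta\chi+o(1)\big).
\]
For $s\in[0,1]$, put $\tau=s\eta/3$ and $u=u_{sf}$. The estimates in this step are uniform in $s$ and in space. Since $\tau\theta\in H^1_0(\omega)$, Step 3 gives $G(sf)=-\tau\theta+o(1)$. Moreover, $\beta|u|\le G|f|\le C$ and $\beta u=G(sf)-\beta\ell^2Gu$. Since $\ell^2/\mu\to0$, we obtain
\[
u=-\tau\theta/\beta+o(1).
\]
We have $U\ge0$ and $\mu\int U=\int\sigma\,\mu G1\le M$, so the mean of $U$ is at most $m(a_\beta)$. The mean of $e^{a-U-u}$ equals $m(a_\beta)$. Hence $a$ is bounded below, and by Jensen's inequality it is bounded above. It follows that $\sigma\le C\mu$, then $U\le C$, and then $\sigma\ge\mu/C$.

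The function $b=m(a+\tau/\beta)$ is slow and satisfies $b=e^{a-b+\tau/\beta}$. Fix $\zeta_0\in C_c^\infty((-1,1)^n)$ with $0\le\zeta_0\le1$ and $\zeta_0=1$ near the origin. Then $\zeta=\zeta_0(\cdot/i)$ and $\zeta b$ are slow. Write $\mathcal N(v)=-\Delta v-\mu e^{a-v-u}$. By \eqref{eq:slow}, outside $\Sigma$ we have
\[
\mathcal N(b\theta)=\mu\,o(1),\qquad\mathcal N(\zeta b\theta)=\mu\big(\zeta b-b\,e^{(1-\zeta)b}+o(1)\big)\le\mu\,o(1).
\]
On $\Sigma$ both expressions are $O(\mu)$. So there is a negligible $g\ge0$ such that
\[
\mathcal N(\zeta b\theta-\mu Gg)\le0=\mathcal N(U)\le\mathcal N(b\theta+\mu Gg).
\]
On $\partial\omega$ we have $\zeta b\theta=0\le b\theta$. The zeroth-order term of $\mathcal N$ is increasing in $v$, and the comparison principle gives
\[
\zeta b\theta-o(1)\le U\le b\theta+o(1).
\]
Thus $\sigma/\mu=b+o(1)$ on $\{\zeta=1\}\setminus\Sigma$.

The sets $\Sigma$ and $\{\eta\ne0\}$ occupy a vanishing fraction of $\omega$. The fraction occupied by $\{\zeta\ne1\}$ can be made arbitrarily small by the choice of $\zeta_0$. Since $\sigma/\mu$ is bounded and has mean $m(a_\beta)$, we conclude that $m(a)\to m(a_\beta)$, that is, $a\to a_\beta$. Therefore
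\begin{equation}\label{eq:sigma}
\sigma/\mu=m_\beta(\tau)+o(1)\quad\text{on }\{\eta\ne0\}\setminus\Sigma .
\end{equation}
Using also $\sigma\ge\mu/C$, we find, on all of $\omega$,
\[
\Theta(sf)=-\tau\theta-\frac{\tau\chi}{m_\beta(\tau)}+o(1).
\]
The values of this function lie in $[-K_\beta-o(1),o(1)]$. Hence, for small $\mu$, $\osc\Theta(sf)<K$ for all $s\in[0,1]$.

\emph{Step 5: the second derivative.}
Let $s=1$ and $z=\xi\theta$, where $\xi=\xi_0(\cdot/R)$ and $0\ne\xi_0\in C_c^\infty(B_1)$. Put $E=\mu R^n\int_{\R^n}\xi_0^2$. We have $M^{-1}\int\sigma z=O(R^n/|\omega|)$ and $R^n/|\omega|\to0$. Also, $\Sigma$ occupies a vanishing fraction of $B_R$. Therefore $\mu\|\varphi-\xi\chi\|_2^2=o(E)$.

The functions $f/\mu$ and $\sigma/\mu$ are bounded. On $B_R\setminus\Sigma$ they tend uniformly to $-\frac13$ and $\frac12$, the latter by \eqref{eq:sigma}. Together with \eqref{eq:slow}, this gives
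\begin{gather*}
\int f\varphi^2=-\frac E3+o(E),\qquad\|z\|^2=E+o(E),\\
(\psi,z)=\int\sigma\varphi^2=\frac E2+o(E),\qquad\|\psi\|^2\le\frac1\mu\int\sigma^2\varphi^2=\frac E4+o(E).
\end{gather*}
Thus $\|h\|^2\le\frac94E+o(E)$, and $\ell^2\|h\|_2^2\le(\ell^2/\mu)\|h\|^2=o(E)$. Expression \eqref{eq:hess2} is at most
\[
\Big(\frac94\beta-\frac13+o(1)\Big)E .
\]
Because $\beta<4/27$, this is negative for small $\mu$.
\end{proof}

\section*{Conclusion}

Optimal controls for the design problem of \cite{BIM} were shown to exist and to solve an optimality system with the $H^1$ cost alone, with no condition on the dimension or on the size and smoothness of the bounded domain. Under the condition $\alpha T\ge\frac4{27}\osc V$, the optimality system determines the unique optimal control. For $n\ge2$, this condition is the exact convexity threshold for each domain and each valley function, and its constant is the best domain-independent one for uniqueness. We do not claim that the constant is optimal for $n=1$. For a fixed domain and $u_d=0$, uniqueness may also persist for smaller $\alpha$.

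\end{document}
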